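# Differentially Private Non-Convex Optimization in the $\ell_1$ Setting: Tight Trade-offs Between Accuracy, Privacy and Oracle Calls

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the problem of privately finding a stationary point of a smooth non-convex population risk over a polytope. Bassily, Guzmán and Menart obtained stationarity gap $\tilde O((n\varepsilon)^{-1/3})$ in linear time, and conjectured that this is optimal for linear-time algorithms when $\varepsilon$ is constant. We give an $(\varepsilon,\delta)$-differentially private algorithm that makes $Q\le e^{\sqrt{n\varepsilon}}$ oracle calls and has gap
$$\tilde O\Big(\frac1{Q^{1/3}}+\frac1{\sqrt n}+\frac1{\sqrt{n\varepsilon}\,\log^{1/4}Q}\Big).$$
We prove a matching lower bound in dimension polynomial in $n$. The first two terms are necessary for every algorithm, which proves the conjecture. The third is necessary for algorithms whose query points are private. At the largest budget the rate is $\tilde O(n^{-1/2}+(n\varepsilon)^{-5/8})$, so the minimax rate is $\tilde\Theta(n^{-1/2})$ for all $\varepsilon\ge n^{-1/5}$. With private query points, attaining this rate takes $\exp(\tilde\Theta(1/\varepsilon^2))$ oracle calls.

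## 1 Introduction

The $\ell_1$ setting is one of the few in which differentially private stochastic optimization (DP-SO) is possible in very high dimension. For smooth convex losses it is well understood. The optimal excess risk is $\tilde\Theta(n^{-1/2}+(n\varepsilon)^{-2/3})$, and a linear-time Frank–Wolfe method attains it [AFKT21]. Extra computation therefore brings essentially no extra accuracy.

Bassily, Guzmán and Menart [BGM21] showed that nearly dimension-independent guarantees survive without convexity. Their single-pass algorithm has stationarity gap $\tilde O((n\varepsilon)^{-1/3})$. They conjectured that linear-time algorithms cannot do better, at least for constant $\varepsilon$. Their evidence was a Euclidean lower bound [ACD+23], which does not apply to the $\ell_1$ setting.

This leaves three questions. Is the conjecture true? What is the right dependence on $\varepsilon$? And what can be gained by running for longer? We answer them with a single trade-off between accuracy and running time. As in [BGM21], running time means the number of oracle calls.

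### 1.1 Our Results

An algorithm has *private queries* if the sequence of points at which it evaluates the loss, together with its output, is differentially private. This holds for the algorithm of [BGM21] and for the other private Frank–Wolfe methods cited below. It is also the guarantee needed when iterates are sent to the users or to an untrusted evaluator.

| Oracle calls | Rate | Optimal among | Reference |
|---|---|---|---|
| $O(n)$ | $(n\varepsilon)^{-1/3}$ | | [BGM21] |
| $n$ | $n^{-1/3}+(n\varepsilon)^{-1/2}$ | all algorithms, if $\varepsilon\ge n^{-1/3}$ | Cor. 8, Thm. 12 |
| $n^{3/2}$, or any larger polynomial | $(n\varepsilon)^{-1/2}$ | algorithms with private queries | Cor. 8, Thm. 13 |
| $e^{\sqrt{n\varepsilon}}$ | $n^{-1/2}+(n\varepsilon)^{-5/8}$ | all algorithms, if $\varepsilon\ge n^{-1/5}$ | Cor. 8 |

*Table 1: Population stationarity gap, up to factors polylogarithmic in $n$, $d$ and $1/\delta$. Among algorithms with private queries and the stated budget, the last three rows are optimal for every $\varepsilon\le 1$.*

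**Theorem 1.** *Let $\varepsilon\le1$, $0<\delta\le1/n$ and $d\ge n^8$, and let $n\varepsilon$ exceed an absolute constant. Let $2\le Q\le e^{\sqrt{n\varepsilon}}$. Consider 1-Lipschitz, 1-smooth losses on the $d$-dimensional simplex with the $\ell_1$ norm. The minimax expected stationarity gap of algorithms with at most $Q$ oracle calls and $(\varepsilon,\delta)$-private queries is*
$$\tilde\Theta\Big(\frac1{Q^{1/3}}+\frac1{\sqrt n}+\frac1{\sqrt{n\varepsilon}\,\log^{1/4}Q}\Big).$$
*If $\varepsilon\ge n^{-1/5}$, this holds for every $Q\ge2$. The upper bound holds in every dimension, and the first two terms of the lower bound hold for all algorithms, private or not.*

Throughout, tildes hide polylogarithmic factors in $n$, $d$ and $1/\delta$, but never in $Q$.

**Linear time.** We prove the conjecture of [BGM21]. Its analogue for small $\varepsilon$ is false: a linear-time algorithm matches the non-private linear-time rate for all $\varepsilon\ge n^{-1/3}$.

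**An exponential price for privacy.** With private queries, improving on $(n\varepsilon)^{-1/2}$ by any polynomial factor requires $\exp(\mathrm{poly}(n\varepsilon))$ calls. With that many calls the improvement is possible, down to the last row of Table 1. For example, take $\varepsilon=n^{-1/5}$, where the bound of [BGM21] is $n^{-4/15}$. The optimal rate is then $n^{-1/3}$ with linearly many calls, $n^{-2/5}$ with polynomially many, and $n^{-1/2}$ with $\exp(n^{2/5})$. The exponential cost disappears if one drops privacy or assumes convexity.

**Techniques.** The main work is in the lower bounds. The Euclidean hard instances are chains in which every coordinate discovered so far stays switched on. An $\ell_1$ ball has room for only a constant number of large coordinates, so our chain must erase its past without creating stationary points.

We build such a chain from hidden sets of $K$ coordinates. Guessing one takes $e^{\Omega(K)}$ queries, while $\ell_1$-smoothness limits the total descent along the chain to $1/K$. At slope $1/k$ there is thus room for $k/K$ stages. To pass each stage, the algorithm must disclose an estimate of a new $k$-dimensional mean. A fingerprinting argument that tolerates exponentially many guesses per stage then gives $n\varepsilon\gtrsim k^2/\sqrt K$.

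**What remains open.** For $\varepsilon<n^{-1/5}$ and unlimited computation, a gap remains between our term $(n\varepsilon)^{-5/8}$ and the convex lower bound $(n\varepsilon)^{-2/3}$. We also do not know whether the third term in Theorem 1 is necessary for algorithms that hide their query points.

### 1.2 Related Work

Private Frank–Wolfe was introduced in [TTZ15], and variance-reduced versions for convex DP-SO appear in [AFKT21, BGN21]. Non-convex private empirical risk minimization over polytopes was studied in [WX19] under Euclidean smoothness. The closest work to ours is [BGM21].

For Euclidean non-convex losses, [ABG+23] gave a private variance-reduced method. Lowy, Ullman and Wright [LUW24] improved it by warm-starting with the exponential mechanism [MT07]. Our algorithm takes the warm start from [LUW24] and the gradient estimator from non-private Frank–Wolfe [YSC19]. Its analysis uses Maurey's sampling argument [Pis81], which was applied to covering numbers in [Zha02] and to sparsified iterates of private algorithms in [GGP24].

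Hiding a long descending path is a classical way to prove lower bounds for local search [Ald83]. Surrounding the path with a layer that flows backwards comes from [HPV89]; see [HY17] for a version with a potential function. Our privacy lower bound builds on fingerprinting [BUV14, DSS+15]. Menart and Nikolov [MN25] proved polynomial oracle lower bounds for convex optimization under the related restriction that the oracle's answers are private.

## 2 Preliminaries

**Losses and stationarity.** Let $\Delta_d$, $d\ge 2$, be the probability simplex, with vertices $e_1,\dots,e_d$. A loss $f$ is *admissible* if, for all $z$ and all $w,v\in\Delta_d$,
$$\|\nabla f(w,z)\|_\infty\le1,\qquad \|\nabla f(w,z)-\nabla f(v,z)\|_\infty\le\|w-v\|_1 .$$
In particular,
$$|f(v,z)-f(w,z)-\langle\nabla f(w,z),v-w\rangle|\le\tfrac12\|v-w\|_1^2. \tag{1}$$
Given $S=(z_1,\dots,z_n)\sim\mathcal D^n$, we write $F_S$ and $F_{\mathcal D}$ for the empirical and population risks. The stationarity gap over a feasible set $\mathcal W$ is
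$$\mathsf{Gap}_F(w)=\max_{v\in\mathcal W}\langle\nabla F(w),w-v\rangle .$$

**Polytopes.** Let $\mathcal W=\mathrm{conv}\{v_1,\dots,v_d\}$ have diameter $D_0$ in some norm, and let $f$ be $L_0$-Lipschitz and $L_1$-smooth in that norm. Put $M=D_0(L_0+L_1D_0)$. Then
$$u\mapsto M^{-1}f\Big(v_1+\sum_ju_j(v_j-v_1),\,z\Big)$$
is admissible on $\Delta_d$, and its gap is that of $f$ divided by $M$. So our upper bounds hold on every polytope, including the $\ell_1$ ball, after multiplication by $M$. Conversely, a lower bound for one polytope with at most $d$ vertices and $M=O(1)$ is a lower bound for $\Delta_d$.

**Oracle model.** An algorithm accesses $f$ and $S$ only through queries. The query $(w,i)$ returns $f(w,z_i)$ and $\nabla f(w,z_i)$. Samples may be reused, and other computation is free.

**Differential privacy.** A randomized map $\mathcal A$ is $(\varepsilon,\delta)$-DP if $\mathbb P[\mathcal A(S)\in E]\le e^\varepsilon\,\mathbb P[\mathcal A(S')\in E]+\delta$ for all events $E$ and all $S,S'$ that differ in one entry. We assume throughout that $\varepsilon\le1$, that $0<\delta\le1/n$, and that $n\varepsilon$ exceeds a large absolute constant.

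**Definition 2.** An algorithm has *$(\varepsilon,\delta)$-private queries* if, for every admissible $f$, the map from $S$ to its sequence of query points and its output is $(\varepsilon,\delta)$-DP. The queried indices and the oracle's answers are not part of this sequence.

**Lemma 3** ([MT07, DR14, BBG18]).

1. *Suppose $m$ scores $h_j$ each change by at most $s$ when one entry of $S$ changes. Sampling $j$ with probability proportional to $e^{-\beta h_j}$ is $(2\beta s,0)$-DP, and $\mathbb E h_j\le\min_l h_l+\beta^{-1}\log m$.*
2. *For $\varepsilon_0\le1$, the adaptive composition of $m$ maps that are $(\varepsilon_0,\delta_0)$-DP is $\big(\varepsilon_0\sqrt{2m\log(1/\delta')}+2m\varepsilon_0^2,\ m\delta_0+\delta'\big)$-DP.*
3. *For $\varepsilon_0\le1$, applying an $(\varepsilon_0,\delta_0)$-DP map to $m$ entries of $S$ drawn uniformly without replacement is $(2m\varepsilon_0/n,\ \delta_0)$-DP.*

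## 3 Algorithm for Non-convex Smooth Losses

Algorithm 1 has two integer parameters. The target accuracy is about $1/k$, and $K$ controls the effort spent on the starting point. Let $\Delta_d^{(K)}$ be the set of averages of $K$ vertices, repetitions allowed. It has at most $d^K$ elements.

---

**Algorithm 1: Warm-Started Private Stochastic Frank–Wolfe**

**Require:** dataset $S$, privacy parameters $(\varepsilon,\delta)$, integers $k,K$.

1. Set $\ell=\log(4n/\delta)$, $R=\lceil k/K\rceil$ and $\beta=k/(C_0\ell^2)$, where $C_0$ is a large constant.
2. If $K=1$, set $w_0=e_1$. Otherwise draw $w_0\in\Delta_d^{(K)}$ with probability proportional to $\exp(-n\varepsilon F_S(w_0)/16)$.
3. Repeat for $R$ rounds:
   - For $t=0,\dots,k-1$:
     - If $t=0$, draw $k^2$ i.i.d. uniform indices $i\in[n]$ and set $g_0=k^{-2}\sum_i\nabla f(w_0,z_i)$.
     - If $t\ge1$, draw $k$ i.i.d. uniform indices and set $g_t=g_{t-1}+k^{-1}\sum_i\big(\nabla f(w_t,z_i)-\nabla f(w_{t-1},z_i)\big)$.
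     - Draw $j\in[d]$ with probability proportional to $\exp(-\beta g_{t,j})$, and set $w_{t+1}=w_t+(e_j-w_t)/k$.
   - Use $w_k$ as the next round's $w_0$.
4. Output $\widehat w$, chosen uniformly among the $Rk$ iterates from which a step was taken.

---

**Remark concerning the choice of $k$ and $K$.** We always take
$$1\le K\le\min\{k,\sqrt{n\varepsilon}\},\qquad 2k^2\le n,\qquad k^2\le n\varepsilon\sqrt K. \tag{2}$$
Then $R\le2k/K$, and Step 3 makes at most $6k^3$ calls. Step 2 makes at most $nd^K$ calls, and none if $K=1$.

**Theorem 4.** *Under (2), Algorithm 1 has $(\varepsilon,\delta)$-private queries.*

*Proof.* The query points of Step 2 are fixed in advance, and those of Step 3 are iterates. So it suffices to show that the sequence of iterates is private.

Step 2 is unchanged if $F_S$ is replaced by $F_S-F_S(e_1)$, which has sensitivity $4/n$. It is therefore $(\varepsilon/2,0)$-DP.

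Each round draws at most $2k^2\le n$ indices. Generate them by first drawing the pattern of which draws coincide, and then assigning distinct uniform indices to the classes of the pattern. Let $m=\lceil4\ell\rceil$. The probability that some class in some round has size at least $m$ is at most $Rn/m!\le\delta/4$. The patterns do not depend on the data, so fix patterns for which this does not happen.

Given the past iterates, each draw contributes a vector of $\ell_\infty$ norm at most $2/k^2$ to $g_t$. Changing one sampled record thus changes $g_t$ by at most $4m/k^2$. Now apply Lemma 3.

- Each step is $\big(O(1/(C_0k\ell)),0\big)$-DP in the records sampled in its round.
- Each round is $\big(O(1/(C_0\sqrt{k\ell})),\ \delta/(4n)\big)$-DP in those records.
- Each round is $(\varepsilon_1,\delta/(4n))$-DP in $S$, with $\varepsilon_1=O\big(k^{3/2}/(C_0n\sqrt\ell)\big)$.

By (2), $\varepsilon_1\sqrt{2R\ell}=O\big(k^2/(C_0n\sqrt K)\big)=O(\varepsilon/C_0)$. For large $C_0$, the $R\le n$ rounds together are $(\varepsilon/2,\delta/2)$-DP. Adding Step 2 and the probability of a bad pattern finishes the proof. ∎

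**Theorem 5.** *Under (2), for every admissible $f$ and every $\mathcal D$,*
$$\mathbb E\big[\mathsf{Gap}_{F_{\mathcal D}}(\widehat w)\big]=O\Big(\frac{\log^2(n/\delta)\,\log d}{k}\Big).$$

The proof uses two lemmas, proved in Appendix A.

**Lemma 6.** *Let $h$ satisfy (1), and let $\bar w$ be the average of $m$ vertices drawn independently from the distribution $w\in\Delta_d$. Then $|\mathbb E h(\bar w)-h(w)|\le2/m$.*

**Lemma 7.** *For admissible $f$,*
$$\mathbb E\sup_{w\in\Delta_d}\big|\mathsf{Gap}_{F_S}(w)-\mathsf{Gap}_{F_{\mathcal D}}(w)\big|=O\Big(\log^{3/2}n\,\sqrt{\tfrac{\log d}{n}}\Big).$$

**Proof of Theorem 5.** Fix $S$, and let $\Gamma$ be the expected excess empirical risk of the starting point. If $K=1$, then $\Gamma\le2$. Otherwise, Lemmas 3 and 6 give
$$\Gamma\le\frac2K+\frac{16K\log d}{n\varepsilon}.$$
In both cases $\Gamma=O(\log d/K)$, because $K^2\le n\varepsilon$.

Each coordinate of $g_t-\nabla F_S(w_t)$ is a sum of at most $2k^2$ martingale differences, each bounded by $4/k^2$. By Azuma's inequality, $\mathbb E\|g_t-\nabla F_S(w_t)\|_\infty=O(\sqrt{\log d}/k)$.

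If $j$ is the index chosen at step $t$, then (1) gives
$$F_S(w_{t+1})\le F_S(w_t)-\frac1k\Big(\mathsf{Gap}_{F_S}(w_t)-2\|g_t-\nabla F_S(w_t)\|_\infty-\big(g_{t,j}-\min_lg_{t,l}\big)\Big)+\frac2{k^2}.$$
Sum over the $Rk$ steps and take expectations:
$$\mathbb E\,\mathsf{Gap}_{F_S}(\widehat w)\le\frac\Gamma R+O\Big(\frac{\sqrt{\log d}}k\Big)+\frac{\log d}\beta+\frac2k=O\Big(\frac{\ell^2\log d}k\Big).$$
Lemma 7 and $k\le\sqrt n$ transfer this bound to $F_{\mathcal D}$. ∎

**Corollary 8.** *For every $Q\ge2$, there is an algorithm with at most $Q$ calls and $(\varepsilon,\delta)$-private queries whose expected gap is*
$$\tilde O\Big(\frac1{Q^{1/3}}+\frac1{\sqrt n}+\frac1{\sqrt{n\varepsilon}\,\log^{1/4}Q}+\frac1{(n\varepsilon)^{5/8}}\Big).$$

*Proof.* The gap never exceeds 2, so assume $Q\ge6$. If $Q\le(nd)^4$, take $K=1$ and $k=\lfloor\min\{(Q/6)^{1/3},\sqrt{n\varepsilon/2}\}\rfloor$. In this case $\log Q=O(\log(nd))$. Otherwise take
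$$K=\Big\lfloor\min\Big\{\frac{\log Q}{2\log(nd)},\sqrt{\frac{n\varepsilon}2}\Big\}\Big\rfloor,\qquad k=\Big\lfloor\min\Big\{\sqrt{\frac n2},\ \sqrt{n\varepsilon}\,K^{1/4}\Big\}\Big\rfloor,$$
which uses at most $\sqrt Q+3n^{3/2}\le Q$ calls. Both choices satisfy (2), so Theorems 4 and 5 apply. ∎

**Remark 9.** For the empirical gap, the term $n^{-1/2}$ can be removed. Use $g_t=\nabla F_S(w_t)$ and drop the condition $2k^2\le n$. Each of the at most $2k^2/K$ steps is then $(4\beta/n,0)$-DP, so privacy follows from Lemma 3 and $k^2\le n\varepsilon\sqrt K$. Taking $K=\lfloor\sqrt{n\varepsilon}\rfloor$ gives empirical gap $\tilde O((n\varepsilon)^{-5/8})$ for all $\varepsilon\le1$.

## 4 Lower Bounds for Non-convex Smooth Losses

Both lower bounds use the same function $\Phi$. It has a long hidden valley that slopes forward, surrounded by a ridge that slopes backward. Away from the valley and the ridge, it slopes toward the valley's entrance.

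### 4.1 A Chain That Erases Its Past

Fix integers $T\ge4$, $K\ge1$ and $D\ge2$. Fix a smooth, concave, nondecreasing $\varphi:\mathbb R\to\mathbb R$ that is eventually constant, with $\varphi(s)=s$ for $s\le1$ and $\varphi\le2$.

**Keys.** There are keys $t=-1,0,\dots,T$, stored in three simplices that we call *registers*. Key $t$ has its own block of $KD$ coordinates in register $t\bmod3$. The block is split into $K$ groups of size $D$. The hidden set $V_t$ contains one uniformly random coordinate from each group, and all these choices are independent. Define
$$x_t(w)=\frac1K\sum_{i\in V_t}\varphi(Kw_i).$$
This function is concave and nonnegative, and it is at most the mass of block $t$. So the values $x_t$ within one register sum to at most 1.

A point $w$ *touches* key $t$ if $x_t(w)\ge1/4$. For fixed $w$, the quantity $Kx_t(w)$ is a sum of $K$ independent variables in $[0,2]$ with total mean at most $K/D$. The Markov and Chernoff bounds give
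$$\mathbb P[w\text{ touches key }t]\le\min\big\{4/D,\ (4e/D)^{K/8}\big\}. \tag{3}$$

**Closeness to the valley.** For $1\le t\le T$, let $\rho_t=x_{t-1}+x_t$. If $\rho_t>3/2$, then both summands exceed $1/2$, which at most three keys can do. Hence at most two of the $\rho_t$ exceed $3/2$, and if two do, they are consecutive.

Let $U=\{w:\max_t\rho_t>1.8\}$. Call $t\in\{1,\dots,T-1\}$ a *pivot* at $w$ if $\max\{\rho_t,\rho_{t+1}\}>1.8$ and all other $\rho_s$ are below $1.6$. This is an open condition, and every point of $U$ has a pivot.

**Position along the valley.** We are given smooth functions $s_2,\dots,s_{T-1}$, called *signals*, and we put $s_T=0$. The signal $s_t$ will lead the algorithm to key $t+1$. Define
$$\tau_1=\Lambda=3-x_{-1}-x_0-x_1+x_2,\qquad \tau_t=10t+s_t-x_{t-2}\quad(2\le t\le T).$$

**The function.** Fix four smooth nondecreasing functions on $\mathbb R$:

- $\eta$ is convex and equals $\max\{u,0\}$ for $|u|\ge0.01$.
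- $\psi$ is 0 up to $-0.02$ and 1 from $0.02$ on, with $\psi(-0.01)=1/4$ and $\psi(0.01)=3/4$.
- $\chi$ is 0 up to $1.85$ and 1 from $1.88$ on.
- $\theta$ is 0 up to $1.88$ and 1 from $1.97$ on, with $\theta'>0$ in between.

At a point with pivot $t$, let $u=x_{t+1}-x_{t-1}=\rho_{t+1}-\rho_t$, and set
$$\rho=\rho_t+\eta(u),\qquad \tau=(1-\psi(u))\,\tau_t+\psi(u)\,\tau_{t+1}.$$
Two different pivots at one point must be consecutive, say $t$ and $t+1$. Both then give $\rho=\rho_{t+1}$ and $\tau=\tau_{t+1}$ near that point. So $\rho$ and $\tau$ are well defined and smooth on $U$, and $\max_t\rho_t\le\rho\le\max_t\rho_t+0.01$.

For a large absolute constant $C_1$, define
$$\Phi=(1-\chi(\rho))\Lambda+\chi(\rho)\,\tau-\theta(\rho)(2\tau+C_1)\quad\text{on }U,\qquad \Phi=\Lambda\quad\text{outside }U .$$
The two formulas agree wherever $\max_t\rho_t<1.84$, so $\Phi$ is smooth.

**Lemma 10.** *The function $\Phi$ is affine in the signals and has the following properties.*

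*(a) Near $w$, it depends on $s_t$ only if $\rho_t(w)>3/2$.*

*(b) Let $2\le t<T$, and suppose $w$ touches no key beyond $t$. Then near $w$, $\Phi$ equals a fixed function of $x_{-1},\dots,x_t$ and $s_2,\dots,s_t$.*

*(c) Suppose the signals and their first partial derivatives are bounded by $A_1$, and their second partial derivatives by $A_2$. Then the first partial derivatives of $\Phi$ are $O(T+A_1)$, and the second are $O((T+A_1)K+A_2)$.*

*Proof.* On $U$, the term $\tau_t$ has nonzero weight in $\tau$ only if $\rho_t>1.78$. This gives (a).

In (b), we have $\rho_s<5/4$ for all $s>t$, so every pivot is at most $t$. If $t$ is a pivot, then $u<-1/2$, so $\rho=\rho_t$ and $\tau=\tau_t$ near $w$. Thus $\Phi$ is unchanged near $w$ if we hold $s_2,\dots,s_t$ fixed and replace all later keys and signals by zero.

For (c), locally $\Phi$ involves only a bounded number of keys and signals, through fixed smooth functions. Its only large coefficient is the offset $10t=O(T)$, which enters affinely. Each $x_t$ has first partial derivatives at most 1 and second partial derivatives $O(K)$. The chain rule gives the claim. ∎

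A *move* at $w$ is a direction $v-w$ with $v$ feasible, and a dot denotes the derivative along it. Convex combinations of moves are moves. If some move has $\dot F\le-\alpha$, then $\mathsf{Gap}_F(w)\ge\alpha$.

**Lemma 11.** *Suppose $s_t=\gamma_tx_{t+1}+8m_t$, where $\gamma_t,m_t\in[0,1]$ do not depend on the three key registers. If $x_T(w)<1/2$, then one of the following holds.*

*(i) Some move of the key registers has $\dot\Phi\le-c_0$, where $c_0>0$ is an absolute constant.*

*(ii) For some $2\le r<T$, we have $\gamma_r<1$ and $\partial\Phi/\partial s_r\le-1/8$ at $w$. Moreover, near $w$, $\Phi$ depends on no other signal whose index has the parity of $r$.*

*Proof.* Let $[s]$ be the move that sends the register of key $s$ to the uniform distribution on $V_s$. By concavity, it has $1-x_s\le\dot x_s\le1$. Every other key in that register has derivative in $[-1,0]$. We call the move that makes $[0]$ and $[1]$ simultaneously the *entrance move*. It has $\dot\Lambda=-\dot\rho_1\le-(2-\rho_1)$.

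If $w\notin U$ or $\rho\le1.85$, then $\nabla\Phi=\nabla\Lambda$ and $\rho_1\le1.85$. The entrance move gives (i).

Otherwise fix a pivot $t$, and write
$$a=x_{t-1},\qquad b=x_t,\qquad c=x_{t+1},\qquad u=c-a .$$
Both $b$ and $\max\{a,c\}$ exceed $0.8$. Since $0\le\Lambda\le4$ and $0\le s_t\le9$, we have $0\le\Lambda=\tau_1\le\tau_2\le\cdots$, with consecutive differences $O(1)$. Also,
$$\dot\rho=\dot b+(1-\eta')\dot a+\eta'\dot c,\qquad \dot\tau=(1-\psi)\dot\tau_t+\psi\,\dot\tau_{t+1}+\psi'\,(\tau_{t+1}-\tau_t)(\dot c-\dot a).$$
With the convention $\gamma_1=1$, these formulas give the following table.

| Move | $\dot\tau$ | $\dot\rho$ |
|---|---|---|
| $[t-2]$ | $\le-(1-\psi)(1-x_{t-2})$ | $\le0$, and $=0$ if $u\le-0.01$ |
| $[t-1]$ | $\le-\psi\,(1-a)$ | $\ge0$, and $=0$ if $u\ge0.01$ |
| $[t]$ | $\le0$, and $=0$ if $t\ge2$ | $\ge1-b$ |
| $[t+1]$ | $\ge(1-\psi)\,\gamma_t\,(1-c)$ | $\ge0$ |
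| $[t+2]$ | $\ge\psi\,\gamma_{t+1}(1-x_{t+2})$ | $=0$ if $u\ge0.01$ |

Say that $w$ is *at the entrance* if $t=1$ and $x_{-1}>0.9$. Then $x_2<0.1$, so $\rho=\rho_1$ and $\tau=\Lambda$ near $w$. We record two facts.

- If $u\le0.01$ and $w$ is not at the entrance, then $1-\psi\ge1/4$ and $x_{t-2}\le0.9$. For $t\ge2$, the latter follows from $a>0.79$ and $\rho_{t-1}<1.6$.
- If $u\ge-0.01$, then $\psi\ge1/4$ and $c>0.79$. Since $x_T<1/2$, this forces $t+2\le T$. Then $\rho_{t+2}<1.6$ gives $x_{t+2}\le0.9$.

*Case 1: $1.85<\rho\le1.88$.* At the entrance $\nabla\Phi=\nabla\Lambda$, and the entrance move gives (i). Elsewhere we use
$$\dot\Phi=(1-\chi)\dot\Lambda+\chi\dot\tau+\chi'\,(\tau-\Lambda)\,\dot\rho .$$
Take $[t-2]$ if $u\le0.01$, and $[t-1]$ otherwise. In the second situation $1-a>0.01$. Either way $\dot\tau\le-\Omega(1)$ and $\dot\rho\le0$.

If $t=1$, this move also has $\dot\Lambda\le-\Omega(1)$, which gives (i). If $t\ge2$, let $t_0\in\{-1,0,1\}$ be congruent to $t$ modulo 3. The move $[t_0]$ has $\dot\tau=0$, $\dot\rho\le0$ and $\dot\Lambda\le-(1-x_{t_0})\le-b<-0.8$. Give it weight $0.9$, and give weight $0.1$ to the previous move, which has $\dot\Lambda\le2$. The mixture decreases both $\Lambda$ and $\tau$ at a constant rate and has $\dot\rho\le0$. This gives (i).

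In the remaining cases $\rho>1.88$, and
$$\dot\Phi=(1-2\theta)\,\dot\tau-\theta'\,(2\tau+C_1)\,\dot\rho. \tag{4}$$

*Case 2: $\theta\le1/4$.* Here $\rho<1.97$. By (4), it suffices to find a move with $\dot\tau\le-\Omega(1)$ and $\dot\rho\ge0$. At the entrance, the entrance move works. Elsewhere there are three possibilities.

- If $u<-0.01$, use $[t-2]$.
- If $u\ge-0.01$ and $a\le0.99$, use $[t-1]$.
- If $u\ge-0.01$ and $a>0.99$, then $u<0.01$ and $b<0.98$. Mix $[t-2]$ and $[t]$ so that $\dot b+\dot c=0$. The weight of $[t-2]$ is at least $1/51$, and $\dot\rho=(1-\eta')\dot b\ge0$.

*Case 3: $1/4<\theta<3/4$.* Make the moves $[t-1]$, $[t]$ and $[t+1]$ simultaneously. Then
$$\dot\rho\ge(1-b)+(1-\max\{a,c\})\ge2-\rho\ge0.03 .$$
Here $\theta'=\Omega(1)$ and $|\dot\tau|=O(1)$, with constants independent of $C_1$. For large $C_1$, (4) gives (i).

*Case 4: $\theta\ge3/4$.* By (4), it suffices to find a move with $\dot\tau\ge\Omega(1)$ and $\theta'\dot\rho\ge0$.

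Suppose first that $u\le0.01$ and $c\le0.99$. If $\gamma_t<1$, then (ii) holds with $r=t$, since $\partial\Phi/\partial s_t=(1-2\theta)(1-\psi)\le-1/8$. If $\gamma_t=1$, use $[t+1]$.

Otherwise $u\ge-0.01$. If $\gamma_{t+1}<1$, then (ii) holds with $r=t+1$ in the same way. If $\gamma_{t+1}=1$, the move $[t+2]$ works whenever $u>0.01$ or $\rho\ge1.97$.

What is left is $c>0.99$ and $\rho<1.97$, so that $b<0.98$. Mix $[t+2]$ and $[t]$ so that $\dot a+\dot b=0$. The weight of $[t+2]$ is at least $1/51$. The mixture has $\dot u\ge0$ and $\dot\rho=\eta'\dot u\ge0$. It also has $\dot\tau_t=0$, even for $t=1$, because $\Lambda$ depends on $a$ and $b$ only through $a+b$. Hence $\dot\tau\ge\Omega(1)$. ∎

Below, we treat the output of an algorithm as its last query point. The losses we construct have first and second partial derivatives $O(1)$, so the reduction in Section 2 makes them admissible at the cost of a constant factor.

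### 4.2 Lower Bound for Arbitrary Algorithms

**Theorem 12.** *There is a constant $C$ such that the following holds for $d\ge CQ^5$ and every $n$. For every algorithm that makes at most $Q$ calls, there are an admissible $f$ and a distribution $\mathcal D$ with $\mathbb E\,\mathsf{Gap}_{F_{\mathcal D}}(\widehat w)=\Omega(Q^{-1/3})$.*

*Proof.* Let $k=\lceil(8Q)^{1/3}\rceil+2$, $T=k$, $K=1$ and $D=200T(Q+1)$. The product of the three registers has $O(Q^5)$ vertices.

A record is $z=(z_2,\dots,z_{T-1})$, where $z_t\in\{\pm1\}^D$ is indexed by the block of key $t+1$. Given the keys, all entries are independent. The entry of $z_t$ at $V_{t+1}$ has mean $1/k$, and the others have mean zero. Let $f(\cdot,z)=\Phi/k$, with signals $s_t=k\langle z_t,w\rangle$.

By Lemma 10(c), the first and second partial derivatives of $f$ are $O(1)$. Since $\Phi$ is affine in the signals, $F_{\mathcal D}$ is $\Phi/k$ with signals $s_t=x_{t+1}$. By Lemma 11 with $\gamma_t=1$ and $m_t=0$, the gap is at least $c_0/k$ unless $x_T\ge1/2$.

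Suppose the expected gap, averaged over the keys, is at most $c_0/(2k)$. Then key $T$ is touched with probability at least $1/2$. Let $N_t$ count the calls made at points with $\rho_t>3/2$, so that $\sum_tN_t\le2Q$. We claim that for $2\le t<T$,
$$\mathbb P\big[\text{key }T\text{ is touched and }N_t\le k^2\big]\le\tfrac14. \tag{5}$$

Generate the $t$-th components of the records lazily, taking the next vector from an i.i.d. list $\xi_1,\xi_2,\dots$ whenever a new one is needed. By Lemma 10(a), at most $N_t$ of them are used. Consider a simulation that answers every query with the function of Lemma 10(b), and stops if it needs more than $k^2$ vectors. It agrees with the real run until it stops or reaches a point that touches a key beyond $t$. So the event in (5) implies that one of its at most $Q+1$ points touches such a key.

The simulation depends on the keys beyond $t$ only through $\xi_1,\dots,\xi_{k^2}$. If these vectors were uniform, (3) would bound the probability of touching by $4T(Q+1)/D=1/50$. Given the keys, the likelihood ratio of their true law to the uniform law has second moment $(1+k^{-2})^{k^2}\le e$. By Cauchy–Schwarz, the probability in (5) is at most $\sqrt{e/50}<1/4$.

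It follows that $\mathbb EN_t\ge k^2/4$ for each $2\le t<T$. Summing gives $2Q\ge(k-2)k^2/4$, which contradicts the choice of $k$. ∎

### 4.3 Lower Bound for Algorithms with Private Queries

**Theorem 13.** *There is a constant $C$ such that the following holds. Let $L=\log(n\varepsilon Q)\le(n\varepsilon)^{2/3}$ and $d\ge C(n\varepsilon)^5$. For every algorithm with at most $Q$ calls and $(\varepsilon,\delta)$-private queries, there are an admissible $f$ and a distribution $\mathcal D$ with*
$$\mathbb E\,\mathsf{Gap}_{F_{\mathcal D}}(\widehat w)=\Omega\Big(\frac1{\sqrt{n\varepsilon}\,L^{1/4}}\Big).$$

**Parameters.** For a large constant $C_2$, set
$$k=\lceil C_2\sqrt{n\varepsilon}\,L^{1/4}\rceil,\qquad K=\lceil4\log(20k(Q+1))\rceil,\qquad T=\lfloor k/K\rfloor,\qquad D=100 .$$
Then $k\ge C_2L$ and $K=O(L+\log C_2)$. For large $C_2$ we therefore have
$$T\ge4,\qquad Te^{-k/50}\le\tfrac1{20},\qquad (Q+1)e^{-k/4000}\le\tfrac1{600}. \tag{6}$$
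By (3), a fixed point touches a given key with probability at most $e^{-K/4}$.

**Gates.** Add two more simplices, one for even and one for odd $t\in\{2,\dots,T-1\}$. In the simplex of its parity, stage $t$ has its own coordinates $y_t^+,y_t^-\in\mathbb R^k$. Let $m_t$ be their total mass. The product of the five simplices has $O(k^7)=O((n\varepsilon)^5)$ vertices.

Draw independent $\mu_t$ uniformly from $[-1,1]^k$, and define
$$P_t=\frac1k\sum_{j,\pm}\big(ky^\pm_{t,j}-\varphi(ky^\pm_{t,j})\big),\qquad q_t=\langle\mu_t,y_t^+-y_t^-\rangle-P_t,$$
$$\hat y_{t,j}=\varphi(ky^+_{t,j})-\varphi(ky^-_{t,j})\in[-2,2].$$
The function $q_t$ is concave. Since $s-\varphi(s)\ge0$ and $|\mu_{t,j}|\le1$,
$$q_t\le m_t\qquad\text{and}\qquad q_t\le\langle\mu_t,\hat y_t\rangle/k. \tag{7}$$
Fix a smooth nondecreasing $\gamma$ that is 0 up to $1/5$ and 1 from $3/10$ on. We use the signals of Lemma 11, with $\gamma_t=\gamma(q_t)$.

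A point *reaches gate $t$* if $\langle\mu_t,\hat y_t\rangle\ge k/5$. By (7), $\gamma_t$ vanishes near every point that does not.

**Data and loss.** Record $i$ is *active* with probability $1/k$, and $A_i$ is the indicator of this event. An inactive record is zero. An active record consists of vectors $z_{i,t}\in\{\pm1\}^k$ with independent entries and means $\mu_t$. The loss is
$$f(w,z)=\frac1k\Big(\Phi+\sum_tP_t\Big)-\sum_t\langle z_t,y_t^+-y_t^-\rangle,\qquad\text{so that}\qquad F_{\mathcal D}=\frac1k\Big(\Phi-\sum_tq_t\Big).$$
Lemma 10(c) applies with $A_1=O(1)$ and $A_2=O(k)$. Since $TK\le k$, the first and second partial derivatives of $f$ are $O(1)$.

The proof has two steps. First, an accurate algorithm must reach every gate.

**Lemma 14.** *Let $c_1=\min\{c_0,1/10\}$. Suppose the expected gap, averaged over the keys and means, is at most $c_1/(2k)$. Then for each $2\le t<T$, some query point reaches gate $t$ with probability at least $1/4$.*

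*Proof.* By Hoeffding's inequality and (6), with probability at least $19/20$ we have $\|\mu_r\|_1\ge2k/5$ for all $r$. We claim that on this event the gap is at least $c_1/k$ wherever $x_T<1/2$.

In case (i) of Lemma 11 this is immediate, since no $q_s$ depends on the key registers. In case (ii), move the simplex containing $y_r^\pm$ to the point that has mass $1/k$ on $y_{r,j}^{\operatorname{sign}\mu_{r,j}}$ for each $j$. At that point $q_r\ge2/5$, and every other $q_s$ of the same parity is zero.

At the current point $\gamma_r<1$, so $q_r<3/10$. Concavity and (7) give
$$\dot q_r\ge\tfrac1{10},\qquad \sum_{s\ne r}\dot q_s\ge-(1-m_r).$$
Also $\dot\gamma_r\ge0$ and $\dot m_r=1-m_r$. Thus $\dot s_r\ge8(1-m_r)$ and $\dot\Phi\le-(1-m_r)$. Altogether $\dot F_{\mathcal D}\le-1/(10k)$, which proves the claim. By Markov's inequality, key $T$ is touched with probability at least $9/20$.

Call the run in which $\gamma_t$ is replaced by zero the *$t$-closed run*. By Lemma 10(b), it agrees with a run independent of the keys beyond $t$, up to and including the first point that touches one of them. So it touches key $T$ with probability at most $T(Q+1)e^{-K/4}\le1/20$. If the real run never reaches gate $t$, it coincides with the $t$-closed run. Hence gate $t$ is reached with probability at least $9/20-1/20\ge1/4$. ∎

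Second, reaching a gate leaves a fingerprint of the data in the query points. We cannot use the first successful query as the fingerprint, because selecting it from up to $Q+1$ candidates depends sharply on $\mu_t$. We use a smoothed selection instead.

Let $\hat y_t^{(1)},\hat y_t^{(2)},\dots$ be the values of $\hat y_t$ at the successive query points. With $\lambda=1/400$, define
$$h_l=\min\Big\{1,\ \exp\big(\lambda(\langle\mu_t,\hat y_t^{(l)}\rangle-k/5)\big)\Big\},\qquad p_l=h_l\prod_{l'<l}(1-h_{l'}),\qquad G_t=\sum_lp_l\,\hat y_t^{(l)} .$$
Then $\sum_lp_l\le1$, with equality if gate $t$ is reached. In particular $G_t\in[-2,2]^k$.

**Lemma 15.** *If gate $t$ is reached with probability at least $1/4$, then*
$$\mathbb E\sum_{i=1}^n\langle G_t,\ z_{i,t}-A_i\mu_t\rangle\ge\frac k{50}.$$

*Proof.* The real run and the $t$-closed run have the same query points up to and including the first one that reaches gate $t$. All later weights $p_l$ are zero. So we may compute $G_t$ from the $t$-closed run. Once the data, keys, other means and random coins are fixed, the points of that run do not depend on $\mu_t$. Thus $G_t$ is a Lipschitz function of $\mu_t$, through the weights alone.

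Fix a coordinate $j$ and write $\mu=\mu_{t,j}$. Given the $A_i$, the entries $(z_{i,t,j})_i$ have likelihood $\pi_\mu=\prod_{i:A_i=1}(1+\mu z_{i,t,j})/2$, and
$$(1-\mu^2)\,\partial_\mu\pi_\mu=\pi_\mu\sum_i(z_{i,t,j}-A_i\mu).$$
Multiply by $G_{t,j}$, integrate by parts over $\mu\in[-1,1]$, and sum over $j$. The boundary terms vanish, so
$$\mathbb E\sum_i\langle G_t,z_{i,t}-A_i\mu_t\rangle=2\,\mathbb E\langle\mu_t,G_t\rangle-\mathbb E\sum_j(1-\mu_{t,j}^2)\frac{\partial G_{t,j}}{\partial\mu_{t,j}}. \tag{8}$$

For the second term, note that
$$\sum_r\Big|\frac{\partial p_r}{\partial h_l}\Big|\le2\prod_{l'<l}(1-h_{l'}),\qquad \Big|\frac{\partial h_l}{\partial\mu_{t,j}}\Big|\le2\lambda h_l .$$
Hence $\sum_r|\partial p_r/\partial\mu_{t,j}|\le4\lambda\sum_lp_l\le4\lambda$. The second term of (8) is therefore at most $8\lambda k=k/50$ in absolute value.

For the first term, the queries with $\langle\mu_t,\hat y_t^{(l)}\rangle<k/10$ have total weight at most $(Q+1)e^{-\lambda k/10}\le1/600$, by (6). Every query has $\langle\mu_t,\hat y_t^{(l)}\rangle\ge-2k$. Consequently,
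$$\langle\mu_t,G_t\rangle\ge\frac k{10}\,\mathbf 1[\text{gate }t\text{ is reached}]-\frac{3k}{600}.$$
So (8) is at least $k/20-k/100-k/50=k/50$. ∎

**Proof of Theorem 13.** Suppose the averaged expected gap is at most $c_1/(2k)$. Let
$$X_i=\sum_{t=2}^{T-1}\langle G_t,\ z_{i,t}-A_i\mu_t\rangle .$$
Lemmas 14 and 15 give $\sum_i\mathbb EX_i\ge(T-2)k/50$.

Define $X_i'$ in the same way, with the same $z_i$, but with each $G_t$ computed from a run in which record $i$ is replaced by an independent copy. Condition on the keys, the means, $A_i$ and that run. Then $X_i'$ has mean zero and variance at most $4TkA_i$. Hence
$$\mathbb EX_i'=0,\qquad \mathbb E|X_i'|\le\tfrac2k\sqrt{Tk},\qquad |X_i|,|X_i'|\le4TkA_i .$$

Now fix the keys, the means and both datasets. This fixes $f$. The variables $X_i$ and $X_i'$ are then the same function of the query points, evaluated on two neighboring datasets. Apply Definition 2 to the tails of the positive and negative parts, integrate, and average:
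$$\mathbb EX_i^+\le e^\varepsilon\,\mathbb E(X_i')^++4\delta T,\qquad \mathbb EX_i^-\ge e^{-\varepsilon}\,\mathbb E(X_i')^--4\delta T .$$
Since $X_i'$ has mean zero and $\varepsilon\le1$, this gives $\mathbb EX_i\le2\varepsilon\,\mathbb E|X_i'|+8\delta T$. Summing over $i$ and using $n\delta\le1$,
$$\frac{(T-2)k}{50}\le\frac{4n\varepsilon}k\sqrt{Tk}+8T .$$
As $T\ge4$ and $k$ is large, it follows that $k\sqrt{Tk}=O(n\varepsilon)$, that is,
$$k^2=O\big(n\varepsilon\sqrt K\big)=O\big(n\varepsilon\sqrt{L+\log C_2}\big).$$
But $k^2\ge C_2^2\,n\varepsilon\sqrt L$, which is a contradiction for large $C_2$. So some choice of keys and means has expected gap $\Omega(1/k)$. ∎

**Proof of Theorem 1.** The upper bound is Corollary 8. Its last term is dominated by the third when $Q\le e^{\sqrt{n\varepsilon}}$, and by the second when $\varepsilon\ge n^{-1/5}$.

The lower bound $\Omega(n^{-1/2})$ is the standard two-point bound. Take $f(w,z)=zw_1$ with $z\in\{\pm1\}$ and $\mathbb Ez=\pm1/(4\sqrt n)$. At every point the two gaps sum to $1/(4\sqrt n)$, and the two laws of $S$ have total variation distance bounded away from 1.

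The term $Q^{-1/3}$ exceeds $n^{-1/2}$ only if $Q\le n^{3/2}$. In that case Theorem 12 applies, since $d\ge n^8$.

For $Q\le e^{\sqrt{n\varepsilon}}$, the third term follows from Theorem 13. For larger $Q$ and $\varepsilon\ge n^{-1/5}$, it is dominated by $n^{-1/2}$. ∎

**Remark 16.** The proof of Theorem 13 needs private queries. The end of the valley does not depend on the sample, so an algorithm that hides its queries could follow the valley non-privately and release only its endpoint. Removing the restriction would require a different instance.

## Appendix A: Missing Details of Section 3

### A.1 Proof of Lemma 6

Let $j_1,\dots,j_m$ be the sampled indices, and put
$$w^{(i)}=\frac1m\Big(\sum_{l\le i}e_{j_l}+(m-i)w\Big)\in\Delta_d .$$
Then $w^{(0)}=w$ and $w^{(m)}=\bar w$. Each increment has conditional mean zero and $\ell_1$ norm at most $2/m$. By (1), each increment changes $\mathbb Eh$ by at most $2/m^2$. Summing the $m$ increments proves the lemma. ∎

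### A.2 Proof of Lemma 7

Let $H_j(w,z)=\langle\nabla f(w,z),e_j-w\rangle$. It is bounded by 2 and is 3-Lipschitz in $w$. The gap is the maximum over $j$ of the empirical or population mean of $-H_j(w,\cdot)$. So it suffices to prove uniform convergence for the class $\{H_j(w,\cdot):j\in[d],\ w\in\Delta_d\}$.

Let $\bar w$ be as in Lemma 6, and let $h=m^{-1/2}$. By (1), for every $v\in\Delta_d$,
$$\Big|H_j(v,z)-\frac{f((1-h)v+he_j,z)-f(v,z)}h\Big|\le2h .$$
Both functions of $v$ in the numerator satisfy (1). Lemma 6 therefore gives
$$|\mathbb EH_j(\bar w,z)-H_j(w,z)|\le4h+\frac4{mh}=\frac8{\sqrt m}.$$

Changing one sampled vertex changes $H_j(\bar w,z)$ by at most $6/m$. By McDiarmid's inequality and a union bound over $z_1,\dots,z_n$, some $v\in\Delta_d^{(m)}$ satisfies
$$\max_{i\le n}|H_j(v,z_i)-H_j(w,z_i)|=O\big(\sqrt{\log n/m}\big).$$
There are at most $d^{m+1}$ pairs $(j,v)$. So on any $n$ records, the covering number of the class at scale $r\le2$ satisfies $\log\mathcal N(r)=O(\log n\,\log d/r^2)$.

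By symmetrization and Dudley's entropy bound, in the truncated form of [SST10], the expected uniform deviation is
$$O\Big(\frac1{\sqrt n}+\int_{1/\sqrt n}^2\sqrt{\frac{\log\mathcal N(r)}n}\,dr\Big)=O\Big(\log^{3/2}n\,\sqrt{\frac{\log d}n}\Big).$$
∎
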